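# Memory Bounds for Continual Learning with Small Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner must finish a sequence of $k$ tasks with error at most $\epsilon$ on every one of them. Chen, Papadimitriou and Peng showed that a few passes over the tasks reduce its memory exponentially if it may output a vote of many hypotheses, but not if it must output a single one. We ask how many hypotheses it needs. With $r$ hypotheses, combined by any rule, we show that the optimal memory scales as $(k/\epsilon)^{1/\lceil r/2\rceil}$, and that further passes save at most a factor proportional to their number. This hierarchy ends abruptly. For classes of VC dimension $d$ it lasts through $r=2^{d+1}-2$, while a majority of $2^{d+1}-1$ hypotheses can always be learned with memory and passes independent of $k$ and $\epsilon$. Finally, we characterize the cost of multi-pass learning for every hypothesis class and every restriction on the output.

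## 1 Introduction

A learning system that stays in service for a long time meets its tasks one after another. It cannot keep all of its old data, and what it learns from new data may undo what it knew before. Avoiding such forgetting with little memory is the problem of *continual learning*.

Chen, Papadimitriou and Peng [CPP22] studied this problem in the PAC framework. They proved that a learner that sees each task once needs memory linear in the number of tasks. They also found a remedy: with logarithmically many passes over the tasks, boosting needs little more memory than a single hypothesis takes. The remedy changes the form of the answer, which becomes a vote of logarithmically many hypotheses. Some change is unavoidable, since they show that a *proper* learner, whose answer is one hypothesis of the class, gains little from a few passes.

These two results leave a wide gap. An ensemble of three models is cheap to deploy, while an ensemble that grows with the number of tasks is slower on every query. In ordinary PAC learning, a majority of three hypotheses already attains the optimal expected error [AHLZ24]. One may hope for the same here, perhaps with more passes or a cleverer rule than majority.

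*How improper must a continual learner be?*

We find that no fixed ensemble size works for all classes. For classes of a given VC dimension a fixed size does work, and we determine it exactly.

### 1.1 Our results

Let $\mathcal H$ be a hypothesis class of VC dimension at most $d$, over a universe whose points take at most $b$ bits, where $d,b\ge1$. The learner makes $c$ passes over $k$ tasks that are all realized by one hypothesis. With probability $0.99$, it must have error at most $\epsilon$ on every task. Throughout, $\epsilon\in(0,0.01]$, $C_0$ is a large absolute constant, and
$$n:=k/\epsilon .$$

An *$r$-ensemble* is a function $x\mapsto\phi(h_1(x),\dots,h_r(x))$ with $h_1,\dots,h_r\in\mathcal H$. The rule $\phi:\{0,1\}^r\to\{0,1\}$ is arbitrary and may depend on the data. Our first result gives the memory needed to learn such a function.

**Theorem 1.1.** *Let $r\ge1$.*

1. *Every class has an $r$-ensemble learner that makes at most $r$ passes and uses $O\big(db\cdot n^{1/\lceil r/2\rceil}\log n\big)$ bits.*
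2. *Suppose $k\ge r+1$, $d\ge C_0r$ and $b\ge C_0(r\log d+\log n)$. There is a class such that, for every $c$, every $c$-pass $r$-ensemble learner uses*
$$\Omega\left(\frac{db\cdot n^{1/\lceil r/2\rceil}}{c\,r^4}\right)\text{ bits.}$$

For constant $c\ge r$ the bounds match up to one logarithm. In particular, two hypotheses are no better than one. For proper learners, part 2 gives $\Omega(kdb/(c\epsilon))$. This improves the bound $\tilde\Omega(kdb/(c^3\epsilon))$ of [CPP22] and removes its requirement that $d$ grow with $c$.

Theorem 1.1 suggests that the exponent decreases to zero without ever reaching it. When the VC dimension is fixed, however, it jumps to zero.

**Theorem 1.2.** *Let $d\ge1$.*

1. *If $r\le2^{d+1}-2$ and $k\ge3$, there is a class of VC dimension at most $d$, with $b=O(\log n)$, for which every $c$-pass $r$-ensemble learner uses $\Omega\big(n^{1/\lceil r/2\rceil}/c\big)$ bits.*
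2. *Every class of VC dimension at most $d$ has a learner that outputs a majority of $2^{d+1}-1$ hypotheses, makes $O(db)$ passes, and uses $O_d(b^2)$ bits. It has another such learner with $O_d(\log n)$ passes and $O_d(b\log n)$ bits.*

With polylogarithmic description size and polylogarithmically many passes, the worst-case exponent of $k/\epsilon$ is therefore known for every fixed $d$ and $r$:

| $r$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 | 9, 10 | 11, 12 | 13, 14 | 15 |
|---|---|---|---|---|---|---|---|---|
| $d=1$ | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $d=2$ | 1 | 1/2 | 1/3 | 0 | 0 | 0 | 0 | 0 |
| $d=3$ | 1 | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 | 0 |

Our last result treats each class individually, with any family $\mathcal G\supseteq\mathcal H$ of permitted outputs. A function *fits* a set of labeled examples if it is correct on all of them. A set is *$K$-realizable* by $\mathcal H$ if each of its subsets of size at most $K$ is fitted by a member of $\mathcal H$. Define
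$$\kappa(s)=\max\{K:\ \text{some set of at most $s$ examples is $K$-realizable by $\mathcal H$, but no $g\in\mathcal G$ fits it}\},$$
with $\kappa(s)=0$ if there is no such set.

**Theorem 1.3.** *Let $\mathcal H\subseteq\mathcal G$, and consider learners whose output lies in $\mathcal G$.*

1. *If $k\ge C_0db$, every $c$-pass learner with $m$ bits has $cm=\Omega\big(\kappa(n_-)/(db)^2\big)$, where $n_-=n/(C_0db)$.*
2. *Some learner makes $O(db)$ passes and uses $O\big((\kappa(n_+)+1)\,db^2\big)$ bits, where $n_+=\lceil400\,n\ln(2|\mathcal G|)\rceil$.*

The number $\kappa(\infty)+1$ is the *strong consistency dimension* of [BCGS02]. Up to a factor $O(\log|\mathcal H|)$, it equals the number of equivalence queries from $\mathcal G$ needed to learn $\mathcal H$. Hence, for long task sequences, the least product of passes and memory equals the equivalence query complexity, up to factors polynomial in $d$ and $b$. Classical query lower bounds thus become unconditional memory lower bounds. Here is an example.

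**Corollary 1.4.** *Consider read-once monotone DNF formulas with $s$ terms on $s^2$ variables, and $k=2^{2s^2}$ tasks. A learner that outputs a DNF with fewer than $2^{s-1}$ terms has $cm\ge2^s/\mathrm{poly}(s)$.*

In contrast, for constant $\epsilon$, Theorem 1.1 learns a majority of such formulas with $\mathrm{poly}(s)$ passes and memory.

### 1.2 Technique overview

For this overview, think of the tasks as a set of $n$ examples that must all be labeled correctly.

**Why two players are not enough.** The known lower bounds for proper learning split the data between two players. This cannot prove Theorem 1.1 for $r\ge4$. Let Bob choose one hypothesis that fits his data. Let Alice choose $r-1$ hypotheses that fit hers, each also fitting a sample of those examples of Bob on which all her earlier choices err. Samples of size about $n^{1/(r-1)}$ leave no common error. Giving Bob's hypothesis weight $r-2$, and each of Alice's weight $1$, produces a correct vote.

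**Colliding examples.** We use three or more players. Let $t=\lceil r/2\rceil$. Our class has $M$ hypotheses, and for each set of at most $t$ of them it has an example of either label on which exactly that set errs. This takes about $M^t$ examples. Split any $r$ hypotheses into two halves. A negative example missed by the first half and a positive example missed by the second produce identical votes, so no rule labels both correctly. We distribute the examples so that avoiding every such collision requires solving set disjointness on $M$ elements.

**The threshold.** Among hypotheses that shatter $d+1$ points, at least $2^d$ err on each point. The class above therefore has VC dimension at most $d$ whenever $t<2^d$. The main combinatorial step is a converse: in any class of VC dimension $d$, if a random hypothesis rarely errs on each fixed example, then $2^d$ independent ones rarely share an error *anywhere*. Otherwise we find a shattered set. The key observation is that each of the families $\{A\subseteq[d+1]:i\in A\}$ picks one set from every complementary pair, which lets us apply Cauchy–Schwarz once per pair.

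**Arbitrary outputs.** From any $K$-realizable set we extract about $K$ hypotheses, only $O(db)$ of which err on any one example. With more players than that, the reduction from disjointness needs no further structure.

### 1.3 Additional related work

**Distributed learning and memory.** Boosting [Sch90, Fre95] was applied to distributed learning in [BBFM12]. The algorithm of Section 4.1 is that of [CPP22] with different weights, and we do not try to match their sample complexity. Kane, Livni, Moran and Yehudayoff [KLMY19] characterize two-party *proper* learning by what is, in our notation, $\kappa(\infty)$ for $\mathcal G=\mathcal H$; see also [BHMZ20]. Their lower bound uses two-party disjointness, and Sections 3.2 and 5.1 extend that idea to improper outputs. Multi-pass lower bounds for i.i.d. streams [LTWY23, LWZ25] concern a different setting, in which the number of samples is limited.

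**Sparse majorities.** Moran and Yehudayoff [MY16] sparsify a vote with constant margin to $O(2^d)$ hypotheses, using the dual VC dimension. Hanneke, Livni and Moran [HLM21] use such votes in online learning. Combined with boosting, this already shows that $O(2^d)$ hypotheses suffice in our setting. Theorem 1.2 shows that exponentially many are necessary, under every combining rule, and finds the exact number. The family of all small subsets that we use also appears in the study of Venn diagrams [KLLW19]. Our Cauchy–Schwarz step is the counting argument behind Erdős's box theorem [Erd64].

**Equivalence queries.** The algorithm of Section 5.2 adapts the query algorithm of [BCGS02]. The example behind Corollary 1.4 follows Angluin's lower bound for DNF [Ang90].

## 2 Preliminaries

**Continual learning.** The universe $\mathcal X$ has at most $2^b$ points, and an *example* is a pair in $\mathcal X\times\{0,1\}$. A task is a distribution $\mathcal D$ over examples, with loss $\ell_{\mathcal D}(g)=\Pr_{(x,y)\sim\mathcal D}[g(x)\ne y]$.

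We use the model of [CPP22]. A learner has a state of $m\ge1$ bits. In each of $c$ passes it visits $\mathcal D_1,\dots,\mathcal D_k$ in order. At each visit it draws any number of examples from the current task and updates its state. The update may be randomized and may depend on the indices of the pass and the task. Computation is unrestricted. The final state determines the output $g$. If some $h\in\mathcal H$ has zero loss on all tasks, then with probability at least $0.99$ we require $\ell_{\mathcal D_i}(g)\le\epsilon$ for all $i$.

**VC theory.** We use two standard facts.

**Fact 2.1** (Sauer–Shelah). *A class of VC dimension at most $d$ induces at most $\binom v{\le d}$ labelings on $v$ points. This is at most $(v+1)^d$, and at most $(ev/d)^d$ when $v\ge d$. In particular, $\log|\mathcal H|=O(db)$.*

**Fact 2.2** ([BEHW89]). *Let $\mathcal F$ have VC dimension at most $d$, and draw $O\big((d\log(2/\alpha)+\log(1/\delta))/\alpha\big)$ independent examples from any distribution. With probability at least $1-\delta$, every member of $\mathcal F$ that fits them has loss at most $\alpha$.*

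The following standard minimax argument turns local realizability into an accurate random hypothesis.

**Lemma 2.3.** *Let $S$ be $K$-realizable by a class $\mathcal F$. Suppose that $K\ge\ln(2|\mathcal F|)/\alpha$, or that $\mathcal F$ has VC dimension at most $d$ and $K\ge C_0(d/\alpha)\log(2/\alpha)$. Then there is a distribution $\mu$ on $\mathcal F$ such that, for every example in $S$, a draw from $\mu$ errs on it with probability at most $\alpha$.*

*Proof.* Draw $K$ examples from an arbitrary distribution on $S$. With positive probability, every member of $\mathcal F$ that fits them has loss at most $\alpha$. This follows from a union bound in the first case and from Fact 2.2 in the second. Some member does fit them. So every distribution on $S$ admits a member of loss at most $\alpha$, and the minimax theorem gives $\mu$. ∎

## 3 Lower bounds for small ensembles

We first give a general reduction from a communication problem. We then apply it to two classes, proving Theorem 1.2(1) and Theorem 1.1(2). In this section, $t=\lceil r/2\rceil$.

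### 3.1 Communication problem

In *promise disjointness* [AMS99], $p\ge2$ players hold sets $U_1,\dots,U_p\subseteq[N]$ and write messages on a shared blackboard. Either the sets are pairwise disjoint, or they have one common element and are otherwise disjoint. The players must decide which.

**Theorem 3.1** ([Gro09, Jay09]). *Every randomized protocol for promise disjointness with error at most $1/3$ communicates $\Omega(N/p)$ bits.*

**Lemma 3.2** (Reduction). *Let $2\le p\le k$. Suppose each player $q$ can turn $U_q$ into a nonempty list of at most $\lfloor k/p\rfloor$ tasks, so that:*

- *(a) if the sets have a common element, some $h\in\mathcal H$ has zero loss on all tasks;*
- *(b) if the sets are pairwise disjoint, every $g\in\mathcal G$ has loss greater than $\epsilon$ on some task.*

*Then every $c$-pass learner with $m$ bits and outputs in $\mathcal G$ has $cm=\Omega(N/p^2)$.*

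*Proof.* Each player repeats tasks until the list has length $\lfloor k/p\rfloor$, and the last player continues until there are $k$ tasks in total. They simulate the learner, writing its state on the blackboard at the end of each list. Where its behavior on unrealizable input is undefined, it is fixed arbitrarily.

All players then know the output $g$. They accept if $g\in\mathcal G$ and each reports, with one bit, that $g$ has loss at most $\epsilon$ on all of that player's tasks. In case (a) they accept with probability at least $0.99$. In case (b) they never accept. The communication is at most $cpm+p\le2cpm$, so Theorem 3.1 gives the claim. ∎

We will also use a simple way of *packing* examples into tasks. Since $\lfloor k/p\rfloor(\lceil1/\epsilon\rceil-1)\ge n/(4p)$, a nonempty set of at most $n/(4p)$ examples splits into at most $\lfloor k/p\rfloor$ groups, each of size less than $1/\epsilon$. Take the uniform distribution on each group. A function with loss at most $\epsilon$ on these tasks fits the whole set.

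### 3.2 A class of small VC dimension

*Proof of Theorem 1.2(1).* Let $M$ be the largest integer with $2\binom M{\le t}\le n/12$. Since $n\ge300$, we have $M\ge1$. Maximality gives $2(M+2)^t>n/12$, so $M=\Omega(n^{1/t})$.

**Hypothesis class.** A point is a pair $(T,y)$, where $T\subseteq[M]$, $|T|\le t$ and $y\in\{0,1\}$. We call $y$ its *default label*. There are at most $n/12$ points. The hypotheses are
$$h_u(T,y)=y\oplus\mathbf 1[u\in T],\qquad u\in[M].$$
If $d+1$ points were shattered, at least $2^d$ hypotheses would depart from the default label on the first of them. At most $t\le2^d-1$ do so. Hence the VC dimension is at most $d$.

**Reduction.** We use three players, with sets $U_1,U_2,U_3\subseteq[M]$. Player $q$ packs all points $(T,y)$ with $T\cap U_q=\emptyset$, each with its default label. This set is nonempty, since $T=\emptyset$ is allowed. If $u$ belongs to all three sets, then $h_u$ fits all the data. This is (a).

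Suppose the sets are pairwise disjoint. Let $g$ be an $r$-ensemble, and let $U$ be the set of indices of its hypotheses, so $|U|\le2t$. At most one of the sets $U\cap U_q$ has more than $t$ elements. Renaming the players if necessary, assume that $U\cap U_1$ and $U\cap U_2$ do not. We can then write $U=T\sqcup T'$ with
$$|T|,|T'|\le t,\qquad U\cap U_2\subseteq T,\qquad U\cap U_1\subseteq T'.$$
Player 1 holds $(T,0)$ with label $0$, and player 2 holds $(T',1)$ with label $1$. For every $u\in U$,
$$h_u(T,0)=\mathbf 1[u\in T]=1-\mathbf 1[u\in T']=h_u(T',1).\tag{1}$$
So $g$ errs on one of these two examples. This is (b), and Lemma 3.2 gives $cm=\Omega(M)$. ∎

### 3.3 The dependence on $d$ and $b$

To gain a factor of $db$, we let each index $u$ carry many bits of a player's input. As in [CPP22], we protect these bits with a Reed–Solomon code.

Assume the conditions of Theorem 1.1(2), and set
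$$p=r+1,\qquad\Delta=\lfloor d/(5p)\rfloor,\qquad f=\lfloor b/(2t+2)\rfloor.$$
Let $\mathbb F$ be the field with $2^f$ elements. For large $C_0$ we have $\Delta\ge1$ and $|\mathbb F|\ge2r\Delta$. We identify a polynomial over $\mathbb F$ of degree less than $\Delta$ with the $\Delta f$ bits of its coefficients.

Let $M$ be the largest integer with $2\binom M{\le t}\le n/(12p)$. Since $n\ge100p$, we have $M\ge1$. Maximality and $p\le2t+1$ give $M=\Omega(n^{1/t})$.

**Data universe.** A point is a tuple $x=(q,T,y,\xi,(z_u)_{u\in T})$. Here $q\in[p]$, the pair $(T,y)$ is as in Section 3.2, and $\xi$ and the $z_u$ lie in $\mathbb F$. There are at most $n\cdot2^{f(t+1)}\le2^b$ points.

**Hypothesis class.** A hypothesis consists of an *address* $u\in[M]$, a position $\ell\in[\Delta f]$, and polynomials $P_1,\dots,P_p$ of degree less than $\Delta$, *all of which have bit $\ell$ equal to $1$*. Its value is
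$$h(x)=y\oplus\mathbf 1[u\in T\text{ and }P_q(\xi)\ne z_u].$$
We say that $h$ *flips* $x$ if $h(x)\ne y$.

**Lemma 3.3.** *This class has VC dimension at most $d$.*

*Proof.* We first show that the hypotheses with a fixed address $u$ have VC dimension at most $p\Delta$. Otherwise they shatter $\Delta+1$ points with the same $q$. Each of these points must have $u\in T$, and their pairs $(\xi,z_u)$ must be distinct. Some hypothesis flips none of them, so the pairs lie on the graph of one polynomial of degree less than $\Delta$. The first $\Delta$ pairs determine that polynomial. Hence no hypothesis flips only the last point, a contradiction.

Now suppose the whole class shatters $x_0,x_1,\dots,x_v$. The hypotheses that flip $x_0$ shatter the other $v$ points, and they have at most $t$ different addresses. If $v\ge p\Delta$, Fact 2.1 gives
$$2^v\le t\,(ev/(p\Delta))^{p\Delta}.$$
Since $t\le2^{p\Delta}$, the ratio $\sigma=v/(p\Delta)$ satisfies $2^\sigma\le2e\sigma$, so $\sigma<5$. Thus $v+1\le5p\Delta\le d$. ∎

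*Proof of Theorem 1.1(2).* We apply Lemma 3.2 on the ground set $[M]\times[\Delta f]$. Player $q$ reads $U_q$ as polynomials $Q_{q,1},\dots,Q_{q,M}$, where bit $\ell$ of $Q_{q,u}$ is $\mathbf 1[(u,\ell)\in U_q]$.

For each $(T,y)$, the player forms a distribution that we call the *cell* $(q,T,y)$. It draws $\xi\in\mathbb F$ uniformly and outputs the point $(q,T,y,\xi,(Q_{q,u}(\xi))_{u\in T})$ with label $y$. The player splits these cells into groups of at most $a=\lfloor1/(5\epsilon)\rfloor$, and each task is the uniform mixture of one group. Since $\lfloor k/p\rfloor a\ge n/(12p)$, at most $\lfloor k/p\rfloor$ tasks are needed.

If $(u,\ell)$ belongs to every set, then $(u,\ell,Q_{1,u},\dots,Q_{p,u})$ is a valid hypothesis, and it flips none of the data. This is (a).

Suppose the sets are pairwise disjoint, and let $g$ combine the hypotheses $(u_j,\ell_j,P_{j,1},\dots,P_{j,p})$ for $j\in[r]$. Each pair $(u_j,\ell_j)$ belongs to at most one set. As $p>r$, some $U_q$ contains none of them. For this $q$ and every $j$, the polynomials $P_{j,q}$ and $Q_{q,u_j}$ differ in bit $\ell_j$, so they agree at fewer than $\Delta$ field elements. Consequently, at least half of all $\xi\in\mathbb F$ satisfy
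$$P_{j,q}(\xi)\ne Q_{q,u_j}(\xi)\quad\text{for every }j\in[r].$$

Write $\{u_1,\dots,u_r\}=T\sqcup T'$ with $|T|,|T'|\le t$. For each such $\xi$, consider the corresponding points of the cells $(q,T,0)$ and $(q,T',1)$. As in (1), each of the $r$ hypotheses takes the same value on both, so $g$ errs on one of them. Hence $g$ has loss at least $1/4$ on one of the two cells. Its loss on the task containing that cell is at least $1/(4a)>\epsilon$. This is (b).

Lemma 3.2 now gives $cm=\Omega(M\Delta f/p^2)=\Omega(db\,n^{1/t}/r^4)$. ∎

## 4 Memory efficient ensemble learners

We now prove Theorem 1.1(1) and Theorem 1.2(2).

### 4.1 Boosting with a budget of errors

Let $\mathcal D=\frac1k\sum_i\mathcal D_i$. Loss at most $1/n$ on $\mathcal D$ implies loss at most $\epsilon$ on every task.

**Lemma 4.1.** *Let $1\le t\le\min\{c,\lceil\ln n\rceil\}$. With $c$ passes and $O\big((c/t)\,n^{1/t}\,db\log(cn)\big)$ bits, one can find $h_1,\dots,h_c\in\mathcal H$ with the following property. With probability at least $0.99$, the examples on which at least $t$ of them err have $\mathcal D$-mass at most $1/n$.*

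*Proof.* Put $\beta=e\,n^{1/t}$ and $\alpha=t/(c\beta)$. Let $N$ be the sample size of Fact 2.2 for accuracy $\alpha$ and failure probability $1/(200c)$. For an example $z$, let $e_j(z)$ count the hypotheses among $h_1,\dots,h_j$ that err on it. Define
$$w_j(z)=\beta^{\min\{e_j(z),\,t\}-t}\in[\beta^{-t},1],\qquad\Phi_j=\mathbb E_{z\sim\mathcal D}\,w_j(z).$$

**The algorithm.** Let $R=10^4cN\beta^t$. In pass $j+1$, draw a Poisson number of examples, with mean $R/k$, from each task. Accept each example $z$ with probability $w_j(z)$, and keep a uniform sample of $N$ accepted examples by reservoir sampling. At the end of the pass, choose $h_{j+1}\in\mathcal H$ that fits the sample, and discard the sample.

**Accuracy.** The number of accepted examples is Poisson with mean $R\Phi_j\in[10^4cN,R]$. By Chebyshev's inequality it lies in $[N,2R]$ except with probability at most $1/(200c)$; otherwise the algorithm gives up. Given this number, the accepted examples form an i.i.d. sample from $w_j\mathcal D/\Phi_j$. So, with probability at least $0.99$, every $h_{j+1}$ has loss at most $\alpha$ under its reweighted distribution.

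The weight of an example grows by a factor of at most $\beta$ if $h_{j+1}$ errs on it, and is otherwise unchanged. Therefore
$$\Phi_c\le\beta^{-t}(1+\alpha\beta)^c\le(e/\beta)^t=1/n.$$
Examples with at least $t$ errors have weight $1$, which proves the accuracy claim.

**Memory requirement.** We store $N$ examples, $c$ hypotheses of $O(db)$ bits each, and a counter of $O(\log R)$ bits. Since $t=O(\log n)$, all three are within the stated bound. ∎

*Proof of Theorem 1.1(1).* Take $t=\min\{\lceil r/2\rceil,\lceil\ln n\rceil\}$ and $c=2t-1\le r$, and output the majority of $h_1,\dots,h_c$. It errs only where at least $t$ of them do. The memory bound follows from $n^{1/t}\le e\,n^{1/\lceil r/2\rceil}$. ∎

### 4.2 A Helly-type theorem for majorities

**Theorem 4.2.** *For every $d\ge1$ there is an integer $K_d$ with the following property. If $\mathcal H$ has VC dimension at most $d$ and $S$ is $K_d$-realizable by $\mathcal H$, then the majority of some $2^{d+1}-1$ members of $\mathcal H$, with repetitions allowed, fits $S$.*

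*Proof.* Put
$$t=2^d,\qquad\alpha=\frac{4^{-t2^t}}{(d+1)t},\qquad K_d=\lceil C_0(d/\alpha)\log(2/\alpha)\rceil,$$
and let $\mu$ be the distribution given by Lemma 2.3. Call a $t$-tuple of hypotheses *bad* if all its members err on a common example of $S$. Fix one such *witness* example for every bad tuple. Let $\rho$ be the probability that $t$ independent draws from $\mu$ form a bad tuple. We claim that $\rho\le4^{-t}$.

First, draw two independent hypotheses $h_j^0,h_j^1\sim\mu$ for each $j\in[t]$. Then
$$\Pr\big[(h_1^{\omega_1},\dots,h_t^{\omega_t})\text{ is bad for every }\omega\in\{0,1\}^t\big]\ge\rho^{2^t}.\tag{2}$$
To see this, let $F$ be a function of independent variables. Replace one variable by two independent copies, and multiply the two resulting values of $F$. The product has expectation $\mathbb E\big[\mathbb E[F\mid\text{other variables}]^2\big]\ge(\mathbb EF)^2$. Start from the indicator of being bad and do this for each of the $t$ coordinates in turn. The result is (2).

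Now draw $h_A\sim\mu$ independently for every $A\subseteq[d+1]$. These $2t$ subsets form $t$ complementary pairs. For each $i\in[d+1]$, the tuple
$$E_i=(h_A)_{A\ni i}$$
takes exactly one hypothesis from each pair. By (2), all of $E_1,\dots,E_{d+1}$ are bad with probability at least $\rho^{2^t}$.

When $E_i$ is bad, write $z_i$ for its witness. If $i\notin A$, then $h_A$ is independent of $E_i$. So the probability that $E_i$ is bad and $h_A$ errs on $z_i$ is at most $\alpha$. There are $(d+1)t$ such pairs $(i,A)$.

If $\rho^{2^t}>(d+1)t\alpha$, there is therefore an outcome in which every $E_i$ is bad and
$$h_A\text{ errs on }z_i\iff i\in A.$$
The points of $z_1,\dots,z_{d+1}$ are then shattered, which is impossible. Hence $\rho^{2^t}\le(d+1)t\alpha=4^{-t2^t}$, proving the claim.

Finally, draw $2t-1$ hypotheses from $\mu$. The probability that some $t$ of them form a bad tuple is at most $\binom{2t-1}t4^{-t}<1$. For some outcome, then, at most $t-1$ of them err on each example of $S$. Their majority fits $S$. ∎

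*Proof of Theorem 1.2(2).* Let $\mathcal G$ consist of the majorities of $2^{d+1}-1$ hypotheses. Theorem 4.2 says that $\kappa(s)<K_d$ for every $s$. The first learner is then given by Theorem 1.3(2), which is proved independently in Section 5.2.

For the second, apply Lemma 4.1 with $t=\lceil\ln n\rceil$ and $c=K_dt$. Let $S$ be the set of all examples on which fewer than $t$ of $h_1,\dots,h_c$ err. The learner can compute $S$ from its state, and $\mathcal D(S)\ge1-1/n$ with probability at least $0.99$. Any $K_d$ examples of $S$ rule out fewer than $c$ of the $h_j$, so $S$ is $K_d$-realizable. Output the majority given by Theorem 4.2. ∎

## 5 A characterization for arbitrary output classes

We now prove the two parts of Theorem 1.3, and then Corollary 1.4.

### 5.1 Lower bound

*Proof of Theorem 1.3(1).* Let $K=\kappa(n_-)$. Since $cm\ge1$, we may assume $K\ge2$. Let $S$ be a $K$-realizable set of at most $n_-$ examples that no member of $\mathcal G$ fits. Fix $z_0\in S$ and put $M=K-1$.

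**Choosing hypotheses.** The set $S$ is $M$-realizable by the hypotheses that are correct on $z_0$. Apply Lemma 2.3 to this subclass with $\alpha=\ln(2|\mathcal H|)/M$, and draw $h_1,\dots,h_M$ independently from the resulting distribution. Let $e(z)$ be the number of indices $u$ for which $h_u$ errs on $z$. For every $z\in S$,
$$\mathbb E\,2^{e(z)}\le(1+\alpha)^M\le2|\mathcal H|.$$
Put $p=\lceil\log_2|\mathcal H|\rceil+b+3=O(db)$. Markov's inequality gives $\Pr[e(z)\ge p]\le2^{-b-2}$. There are at most $2^{b+1}$ examples, so we can fix $h_1,\dots,h_M$ with $e(z)<p$ for all $z\in S$.

**Reduction.** For large $C_0$, we have $p\le k$ and $|S|\le n/(4p)$. Given $U_q\subseteq[M]$, player $q$ packs the set
$$S_q=\{z\in S:\ h_u\text{ is correct on }z\text{ for every }u\in U_q\}.$$
It contains $z_0$, so it is nonempty. If $u$ belongs to every $U_q$, then $h_u$ fits every $S_q$. This is (a).

Suppose the sets are pairwise disjoint, and take any $z\in S$. The indices of the hypotheses that err on $z$ meet fewer than $p$ of the sets, so $z$ belongs to some $S_q$. The players thus hold all of $S$ between them, and no member of $\mathcal G$ fits their data. This is (b).

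Lemma 3.2 gives $cm=\Omega(M/p^2)=\Omega(K/(db)^2)$. ∎

### 5.2 Upper bound

*Proof of Theorem 1.3(2).* Put $K=\kappa(n_+)+1$. The learner stores a list of examples, initially empty. Let $V$ denote the set of hypotheses that fit the current list. In each pass, it does the following.

1. Draw $L$ examples from each task, with $L$ chosen below. Process them in order, and store an example if more than $|V|/(2K)$ members of the current $V$ err on it.
2. If the pass ends with $|V|$ greater than half its value at the start of the pass, stop reading the tasks.

Realizability keeps $V$ nonempty. So there are at most $c=\lfloor\log_2|\mathcal H|\rfloor+1$ passes and at most $2K\ln|\mathcal H|$ stored examples. The list, together with its length at the start of the pass, takes $m_0=O(Kdb^2)$ bits.

On stopping, define
$$S=\{z:\ \text{fewer than }|V|/K\text{ members of }V\text{ err on }z\}.$$

**The set $S$ covers most of every task.** Every example of the last pass lies in $S$. This is clear for a stored example. For any other, the number of remaining hypotheses that err on it is at most $|V_{\rm start}|/(2K)<|V|/K$.

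The list determines $S$, so there are at most $2^{m_0}$ possible sets. Take $L=\lceil(2/\epsilon)(m_0+\ln(200ck))\rceil$. A fixed set of $\mathcal D_i$-mass less than $1-\epsilon/2$ contains $L$ fresh examples from $\mathcal D_i$ with probability at most $e^{-\epsilon L/2}$. By a union bound over sets, tasks and passes, with probability at least $0.995$,
$$\mathcal D_i(S)\ge1-\epsilon/2\quad\text{for all }i.\tag{3}$$

**Choosing the output.** Any $K$ examples of $S$ rule out fewer than $|V|$ members of $V$, so $S$ is $K$-realizable by $\mathcal H$. Since $K>\kappa(n_+)$, it follows that $S$ is $n_+$-realizable by $\mathcal G$. Lemma 2.3 gives a distribution on $\mathcal G$ that errs on each example of $S$ with probability at most $1/(400n)$.

By Carathéodory's theorem, we may take this distribution to be supported on at most $|S|+1$ functions. Fix one such distribution for each possible $S$. The learner draws $g$ from it and records the choice with $O(b)$ bits.

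The mass of the errors of $g$ inside $S$, summed over all tasks, has expectation at most $k/(400n)=\epsilon/400$. It therefore exceeds $\epsilon/2$ with probability at most $0.005$. Together with (3), this proves the theorem. ∎

### 5.3 An application to DNF formulas

*Proof of Corollary 1.4.* We may assume that $s$ is large. For each partition of the $s^2$ variables into $s$ blocks of size $s$, take the OR of the ANDs of the blocks. It suffices to treat the class $\mathcal H$ of these formulas, for which $d,b\le\mathrm{poly}(s)$. Let $\mathcal G$ consist of the DNFs with fewer than $2^{s-1}$ terms.

Let $S$ label the strings with exactly $s-1$ zeros positive, and the strings with at most $s^2/2$ ones negative. Every hypothesis accepts all the positives. A uniformly random hypothesis accepts a given negative with probability at most $s2^{-s}$. So $S$ is $K$-realizable for every $K<2^s/s$.

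Suppose a DNF fits $S$. Each of its satisfiable terms has more than $s^2/2$ unnegated variables, since otherwise it accepts a negative. Such a term accepts at most a $2^{-(s-1)}$ fraction of the positives. The DNF therefore has at least $2^{s-1}$ terms, and no member of $\mathcal G$ fits $S$. Since $|S|\le2^{s^2}\le n_-$, Theorem 1.3(1) applies. ∎

## 6 Discussion

Between proper and unrestricted continual learning lies a full hierarchy. Every second hypothesis added to the ensemble lowers the exponent of $k/\epsilon$, until the ensemble reaches size $2^{d+1}-1$ and the dependence disappears. With at least three tasks, plain majority attains the worst-case exponent at every step.

Two quantitative questions remain. Our lower bounds decrease as $1/c$, and we do not know whether every class admits a matching saving from very many passes. Also, our bound on $K_d$ is triply exponential in $d$. A constant factor more hypotheses avoids this cost through the sparsification of [MY16], but the true cost at the threshold itself is open.
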